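# Minimax Excess Risk of Polyak–Łojasiewicz Learning with Data-Lipschitz Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a polylogarithmic factor, the high-dimensional minimax excess risk of $L$-smooth, $\mu$-Polyak–Łojasiewicz learning when the gradient of the loss is $B$-Lipschitz in data drawn uniformly from $[0,1]^k$. In the oracle model of Scaman et al. (2024), where $n$ samples can be reused at will, this risk has order
$$\frac{B^2}{\mu}\left(\frac1n+\frac{\min\{\kappa,n\}}{n^{1+2/k}}\right),\qquad \kappa=L/\mu .$$
The condition number in their bound $\kappa B^2/(\mu n)$ can therefore be removed when $\kappa\le n^{2/k}$, in every parameter dimension. For $n^{2/k}\le\kappa\le n$, their bound can be improved by the factor $n^{2/k}$ and essentially no more. The second term is unavoidable even for learners that choose their data points and see each chosen loss in full.

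## 1 INTRODUCTION

A learner that minimizes a population risk $\mathcal L(x)=\mathbb E_{\xi\sim\mathcal D}[\ell(x,\xi)]$ usually has a fixed training set and may revisit it as often as it likes. Scaman, Even, Le Bars and Massoulié (2024) model this with *data-dependent oracles*, and compare the best achievable excess risk with the error of estimating a single gradient.

One of their new guarantees concerns smooth Polyak–Łojasiewicz (PL) risks whose loss gradients are Lipschitz in the data. For data in $[0,1]^k$, their analysis yields two upper bounds, in units of $B^2/\mu$. Fresh mini-batches give $O(\kappa/n)$ (their Propositions 5 and 6). Uniform convergence of gradients gives $O(n^{-2/k})$ for $k\ge3$ (their Proposition 3, with the Wasserstein rate of Dudley, 1969). Estimating one gradient costs only $\Theta(1/n)$. In discussing bounded gradient noise, they suggest that reusing samples could remove the factor $\kappa$.

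Existing lower bounds do not locate the truth between these rates. Yue et al. (2023) proved that $\Omega(\kappa)$ exact gradients are needed under the PL condition. Masiha et al. (2026, Theorem 4.3) and Ou and Wang (2026, Theorem 3.1) proved that the rate $\kappa/n$ is optimal for $n$ *single-use* stochastic gradients of bounded variance. Lower bounds that permit reuse, such as those of Peng et al. (2026) and Chen et al. (2026), charge for every gradient evaluation. Here evaluations are free, as in the global oracle model of Foster et al. (2019), and the loss must depend regularly on low-dimensional data.

**Contributions.** We close the gap up to a factor $\log^7\min\{\kappa,n\}$.

- We construct a **smooth PL average of $N$ functions**, with bounded gradient noise and condition number $O(N\log^4N)$, that cannot be approximately minimized from complete knowledge of a small constant fraction of its terms.
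- We give a **disclosure rule** under which samples from $N$ labels support any number of adaptive vector-valued queries, at a cost polylogarithmic in $N$ when there are at least $N$ samples.
- We deduce the **minimax excess risk of supervised learning** stated in the abstract. The upper bound has no logarithmic factor and does not depend on the parameter dimension.
- We show that **choosing the data points** removes the term $1/n$ and nothing else.

**Outline of the paper.** Section 2 defines the problem. Section 3 states the two main tools, and Section 4 derives the minimax rates. The proofs are in Appendices A and B.

**Notations.** Norms are Euclidean, or Frobenius for matrices, unless marked otherwise. We write $[N]=\{1,\dots,N\}$ and $\bar\kappa=\min\{\kappa,n\}$. The positive constants $c,C$ are universal, while $c_k,C_k$ depend only on $k$. All may change from line to line.

## 2 PROBLEM SETUP

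### 2.1 Statistical learning

Let $\mathcal D$ be uniform on $[0,1]^k$. Write $\nabla\ell_x(\xi)$ for the gradient of $\ell(\cdot,\xi)$ at $x\in\mathbb R^d$.

**Definition 1 (Admissible loss).** A loss is admissible if $\xi\mapsto\nabla\ell_x(\xi)$ is $B$-Lipschitz for every $x$, and its population risk $\mathcal L$ is $L$-smooth and $\mu$-PL. The last condition means that $\mathcal L^*=\inf\mathcal L$ is finite and
$$\mathcal L(x)-\mathcal L^*\le\|\nabla\mathcal L(x)\|^2/(2\mu)\quad\text{for all }x .$$

This is the class $\mathcal F_{\rm pl}(\mathcal G_{\rm Lip},\mathcal D,\mu,L)$ of Scaman et al. (2024).

### 2.2 Oracles and minimax excess risks

In *supervised learning*, i.i.d. points $\xi_1,\dots,\xi_n\sim\mathcal D$ are drawn once. A query at $x$ returns $(\nabla\ell_x(\xi_1),\dots,\nabla\ell_x(\xi_n))$, but not the points themselves. A randomized learner makes any finite number of adaptive queries and returns $\hat x$. We set
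$$\varepsilon_n^{\rm SL}=\inf_{\text{learners}}\ \sup_{\text{admissible }\ell}\ \mathbb E[\mathcal L(\hat x)-\mathcal L^*].$$

With *chosen data*, the learner selects $\xi_1,\dots,\xi_n$ adaptively, possibly at random, and receives the whole function $\ell(\cdot,\xi_i)$ after each choice. We denote the corresponding minimax risk by $\varepsilon_n^{\rm CD}$. Clearly $\varepsilon_n^{\rm CD}\le\varepsilon_n^{\rm SL}$.

## 3 TWO BOUNDS ON THE VALUE OF REUSING DATA

### 3.1 A finite sum that hides its minimizers

**Proposition 1.** *Let $K=10^6$ and let $N$ be a positive multiple of $K$. In some dimension $d_0\le e^{CN}$, there are $C^1$ functions $f_0,\dots,f_N$ such that, with $F=f_0+\frac1N\sum_{j=1}^Nf_j$:*

1. *$\|\nabla f_j\|\le3$ everywhere, for every $j\in[N]$.*
2. *$F$ is $(C\log N)$-smooth, $\min F=0$, and $F\le CN\log^3N\,\|\nabla F\|^2$.*
3. *For every $S\subset[N]$ with $|S|\le N/K$, there is an orthogonal map $U_S$ with $f_j\circ U_S=f_j$ for all $j\in S\cup\{0\}$, and $F+F\circ U_S\ge N/4$ everywhere.*

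A learner that knows the terms in $S$ completely still cannot distinguish $F$ from $F\circ U_S$, and no point is good for both.

The function transports a vector along a chain of length $N$. The average of all the terms transports it almost perfectly. Each individual term, however, carries a counter that lets it advance the vector only $K-1$ times.

Chains, radial truncations and random rotations come from oracle lower bounds (Carmon et al., 2020; Arjevani et al., 2023). The counters and the resulting exact symmetry are what make our instance resist unlimited queries. To keep the noise bounded, we scale the chain by a square-root profile borrowed from Bourgain's (1986) embedding of trees.

### 3.2 Reusing samples from a finite set of labels

The second tool is Bayesian and is stated on a finite probability space. A hidden variable $\omega$ determines a probability vector $p\in\mathbb R^N$, with $N\ge2$. Given $\omega$, we have $\lceil\log_2N\rceil+2$ independent batches of $\nu$ i.i.d. labels with law $p$. We also have side information that is independent of the batches given $\omega$.

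**Definition 2 (Transcript).** A transcript is a record built in a bounded number of steps. The choice of each step, and the decision to stop, depend deterministically on the record so far. A step either appends a function of $\omega$ and the side information, or appends a function of the batches requested by a *disclosure rule*.

**Proposition 2.** *There is a disclosure rule, depending on the joint law, that makes one initial request and at most $N\lceil\log_2N\rceil$ further requests, and has the following property. Suppose the transcript $\mathcal T$ always stops with no request pending. Then, for any $\mathcal T$-measurable vectors $\Delta_1,\dots,\Delta_N\in\mathbb R^d$ of norm at most $r$,*
$$\mathbb E\Big\|\sum_i\big(p_i-\mathbb E[p_i\mid\mathcal T]\big)\Delta_i\Big\|^2\le Cr^2\,\frac{\nu+N}{\nu^2}\,\log^3N .$$

For $\nu\ge N$, this replaces the factor $N$ of uniform convergence by a polylogarithm. The rule keeps the posterior covariance small in *operator norm*. Whenever a direction has large posterior variance, it is measured with a batch that has so far been measured only in orthogonal directions.

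The Bayesian view of adaptive queries is due to Elder (2016). Reducing covariance by conditioning appears in Eldan (2020), and updating only when the current answer is poor appears in Hardt and Rothblum (2010). The proof also uses description lengths (Dwork et al., 2015) and a ghost sample (Steinke and Zakynthinou, 2020).

## 4 APPLICATIONS

Table 1 summarizes the results.

**Table 1.** Minimax risks for $k\ge3$ and large $d$, in units of $B^2/\mu$, up to constants and logarithms of $\bar\kappa$. The earlier upper bound is $\min\{\kappa/n,\,n^{-2/k}\}$ throughout.

| SCENARIO | $\kappa\le n^{2/k}$ | $n^{2/k}\le\kappa\le n$ | $\kappa\ge n$ |
|---|---|---|---|
| Supervised | $1/n$ | $\kappa\,n^{-1-2/k}$ | $n^{-2/k}$ |
| Chosen data | $\kappa\,n^{-1-2/k}$ | $\kappa\,n^{-1-2/k}$ | $n^{-2/k}$ |

### 4.1 Supervised learning

**Proposition 3.** *For all $k,n,d\ge1$ and $\kappa\ge1$,*
$$\frac{cB^2}{\mu n}\le\varepsilon_n^{\rm SL}\le C_k\frac{B^2}{\mu}\left(\frac1n+\frac{\bar\kappa}{n^{1+2/k}}\right).$$
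*If moreover $\bar\kappa\ge C$ and $d\ge C_kne^{\bar\kappa}$, then*
$$\varepsilon_n^{\rm SL}\ge c_k\frac{B^2}{\mu}\left(\frac1n+\frac{\bar\kappa}{n^{1+2/k}\log^7\bar\kappa}\right).$$

For $k\le2$, learning thus costs the same as estimating one gradient, whatever the condition number. For $k\ge3$, this remains true until $\kappa$ reaches about $n^{2/k}$, and then fails.

**Comparison with the literature.** Take $k=4$. At $\kappa=\sqrt n$, both bounds of Scaman et al. (2024) give $n^{-1/2}$, whereas the true rate is $1/n$. At $\kappa=n$, their uniform-convergence bound $n^{-1/2}$ is optimal up to logarithms.

Ou and Wang (2026) remove $\kappa$ from the noise term, up to logarithms, when the *parameter* dimension is at most three. Foster et al. (2018) obtain dimension-free uniform convergence of gradients for structured models such as generalized linear ones. Proposition 3 requires neither restriction.

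For strongly convex risks, warm-started stochastic gradient descent attains $O(1/n)$ once $n\ge C\kappa\log(2\kappa)$ (Stich, 2019). The strongly convex and PL classes, which share all their bounds in Scaman et al. (2024), therefore have polynomially different minimax risks at $\kappa=n^a$ for $2/k<a<1$.

### 4.2 Learning from chosen data points

**Proposition 4.** *For all $k,n,d\ge1$ and $\kappa\ge1$,*
$$\varepsilon_n^{\rm CD}\le C_k\frac{B^2}{\mu}\,\frac{\bar\kappa}{n^{1+2/k}} .$$
*If $\bar\kappa\ge C$ and $d\ge C_kne^{\bar\kappa}$, then*
$$\varepsilon_n^{\rm CD}\ge c_k\frac{B^2}{\mu}\,\frac{\bar\kappa}{n^{1+2/k}\log^7\bar\kappa}.$$

**Comparison with the literature.** A fixed grid has risk of order $n^{-2/k}$ (Scaman et al., 2024, Proposition 11). When integrating one Lipschitz function, randomization improves this squared error by a factor $n$ (Bakhvalov, 1959). For PL learning, the gain from randomization and adaptivity together is only about $n/\bar\kappa$.

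## 5 CONCLUSION

With data-Lipschitz gradients, the condition number multiplies only the variation of the gradient between neighboring samples. Coarser variation can be learned at the cost of a single gradient estimate.

Three limitations remain. The bounds differ by a factor $\log^7\bar\kappa$, the hard instance has dimension exponential in $\bar\kappa$, and our supervised learner is obtained from a minimax theorem and is not computationally efficient.

## A Proofs of Section 3

### A.1 Counters and symmetries

Set $m=N/K$ and $\eta=1/100$. We use two standard facts about the projection $\Pi$ onto a closed convex cone: $y-\Pi y$ is orthogonal to $\Pi y$, and $y-\Pi y$ has non-positive inner product with every element of the cone.

**Lemma 1.** *There are a space $W$ of symmetric matrices with $\dim W\le e^{CN}$, linear contractions $\mathcal A_1,\dots,\mathcal A_N$ of $W$, closed convex cones $\mathcal C\subset\mathcal C_j$ of positive semidefinite matrices with projections $\Pi,\Pi_j$, and a unit element $z_0\in\mathcal C$, such that:*

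*(a) $\bar{\mathcal A}=\frac1N\sum_j\mathcal A_j$ satisfies $\|\bar{\mathcal A}-I\|_{\rm op}\le\eta$.*

*(b) $\frac1N\sum_j\|\Pi_jy-\Pi y\|\le\eta\|y-\Pi y\|$ for all $y\in W$.*

*(c) For every $S\subset[N]$ of size $m$, there are linear isometries $U_0,\dots,U_N$ of $W$ with $U_0z_0=z_0$ and $U_N\mathcal C\perp\mathcal C$. For $j\in S$, they satisfy $U_t\mathcal C_j=\mathcal C_j$ and $\mathcal A_jU_{t-1}=U_t\mathcal A_j$ for all $t\in[N]$.*

*Proof.* Let $a$ be the shift on $\mathbb R^K$, with $ae_i=e_{i+1}$ for $0\le i<K-1$ and $ae_{K-1}=0$. Let $u=K^{-1/2}\sum_ie_i$, so that $\|au-u\|^2=1/K$. On $(\mathbb R^K)^{\otimes N}$, let $a_j$ and $Q_j$ apply $a$ and $uu^\top$, respectively, to factor $j$.

Let $V$ be the sum of the eigenspaces of $\sum_j(I-Q_j)$ with eigenvalue at most $m$. Let $A_j:V\to V$ be $a_j$ followed by orthogonal projection onto $V$. For $v\in V$,
$$\frac1N\sum_j\|A_jv-v\|^2\le\frac2K\|v\|^2+\frac8N\sum_j\|(I-Q_j)v\|^2\le\frac{10}K\|v\|^2.\tag{1}$$

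Let $\mathcal B$ consist of the $m$-subsets of $[N]$ together with the set $*=[N]$. Let $W$ be the space of symmetric matrices on $\mathbb R^{\mathcal B}\otimes V$, which has one copy of $V$ for each $b\in\mathcal B$. Let $P$ project onto the copy $*$, and let $P_j$ project onto the copies $b\ni j$. Define
$$\mathcal A_jz=(I\otimes A_j)\,z\,(I\otimes A_j)^\top,$$
$$\mathcal C=\{z\succeq0:z=PzP\},\qquad\mathcal C_j=\{z\succeq0:z=P_jzP_j\}.$$
Let $z_0$ be the projector onto $e_*\otimes u^{\otimes N}$.

For (a), we have $\|\mathcal A_jz-z\|\le2\|(I\otimes A_j)z-z\|$. Applying (1) to the columns of $z$ gives $\|\bar{\mathcal A}-I\|_{\rm op}\le2\sqrt{10/K}\le\eta$.

For (b), the matrices $\Pi_jy$ and $\Pi y$ are the positive parts of $P_jyP_j$ and $PyP$. Hence $\|\Pi_jy-\Pi y\|\le\|P_jyP_j-PyP\|$. Each block $(b,b')\ne(*,*)$ survives in $P_jyP_j$ for at most $m$ values of $j$. The mean square over $j$ is therefore at most $\|y-PyP\|^2/K\le\|y-\Pi y\|^2/K$.

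For (c), consider $V_S=(\mathbb R^K)^{\otimes S}\otimes u^{\otimes S^c}\subset V$, with its standard basis indexed by $q\in\{0,\dots,K-1\}^S$. Let $r_t$ project onto the span of the basis vectors with $\sum_jq_j\ge t$.

For $j\in S$, both $a_j$ and $a_j^\top$ preserve $V_S$. Moreover, $a_j$ either kills a basis vector or raises its coordinate sum by one. Thus $A_jr_{t-1}=r_tA_j$. Also, $r_0$ fixes $u^{\otimes N}$, and $r_N=0$ because $(K-1)m<N$.

Let $\sigma$ exchange the basis vectors $e_*$ and $e_S$ of $\mathbb R^{\mathcal B}$, and put
$$O_t=I\otimes r_t+\sigma\otimes(I-r_t),\qquad U_tz=O_tzO_t^\top .$$
Each $O_t$ is orthogonal. For $j\in S$, it commutes with $P_j$ and satisfies $(I\otimes A_j)O_{t-1}=O_t(I\otimes A_j)$. Finally, $O_0$ fixes $e_*\otimes u^{\otimes N}$, and $O_N$ sends the copy $*$ to the copy $S$. ∎

### A.2 Proof of Proposition 1

**The functions.** The variables are $x=(x_1,\dots,x_{N-1})\in W^{N-1}$, $y\in W$ and $\tau\in\mathbb R$. We use the following auxiliary functions.

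- The Huber function $h$ has $h(0)=0$ and $h'(r)=\min\{r,1\}$.
- The function $g\ge0$ on $[0,\infty)$ has $g(N)=0$ and $g'(r)=-\min\{r,1,N-r\}$.
- The ramp $\chi$ is $\chi(s)=\int_{-\infty}^s(1-|v|)_+\,dv$.
- The fixed smooth cutoff $\psi:\mathbb R\to[0,1]$ equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$.
- The truncation $\rho(w)=\psi(\|w\|/8)\,w$ is the identity for $\|w\|\le2$ and vanishes for $\|w\|\ge4$.

For $1\le t<N$, put
$$\lambda_t(\tau)=(1+(\tau-t)^2)^{1/4},\qquad z_t=\rho\big(x_t/\lambda_t(\tau)\big),$$
and put $z_N=\rho(y)$. Define
$$H_j(z,\tau)=\sum_{t=1}^N\Big[1000\,\mathrm{dist}(z_t,\mathcal C_j)^2-\langle z_t,\mathcal A_jz_{t-1}\rangle\Big]+\sum_{t=0}^N\Big[\chi(\tau-t)(1-2\|z_t\|^2)+48\Big],$$
$$\Omega(x,\tau)=h(\delta)+\tfrac12(\|x\|-2N)_+^2+\tfrac12\mathrm{dist}(\tau,[0,N])^2,\qquad\delta^2=\sum_{t=1}^{N-1}(\|x_t\|-\lambda_t)_+^2 .$$
Let $R_j=\psi(\|y\|/N)H_j(z,\tau)$ and $\alpha=\alpha_0/\log N$, where $\alpha_0$ is a small universal constant. The functions of the proposition are
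$$f_0=g(\|y\|)+\Omega,\qquad f_j=\alpha R_j+2h\big(\mathrm{dist}(y,\mathcal C_j)\big).$$
Writing $H$ and $R$ for the averages over $j$, we have
$$F=\alpha R+M(y)+\Omega,\qquad M(y)=g(\|y\|)+\frac2N\sum_jh\big(\mathrm{dist}(y,\mathcal C_j)\big).$$
Since $\|z_t\|\le4$, we have $0\le H_j\le CN$. Thus $F\ge M\ge0$, and $F$ vanishes at $(x,y,\tau)=(0,Nz_0,0)$.

**Regularity and part 1.** Uniformly in $\tau$,
$$|\lambda_t'|\le\lambda_t^{-1},\qquad|\lambda_t''|\le\lambda_t^{-3},\qquad\sum_t\lambda_t^{-2}\le C\log N,\qquad\sum_t\lambda_t^{-4}\le C .$$
The map $\rho$ has bounded support and dimension-free derivative bounds. Hence a derivative of $z_t$ of order $i$ in $x_t$ and $i'$ in $\tau$, with $1\le i+i'\le2$, has operator norm at most $C\lambda_t^{-i-2i'}$. It follows that $(x,y,\tau)\mapsto(z,\tau)$ is $C$-Lipschitz, and that $\sum_t\|D^2z_t[v,v']\|\le C\|v\|\|v'\|$.

On the set $\max_t\|z_t\|\le4$, each block $\nabla_{z_t}H_j$ is bounded by $C$, as is $\partial_\tau H_j$. The gradient of $H_j$ is also $C$-Lipschitz there, because only neighboring blocks interact and at most two of the values $\chi'(\tau-t)$ are nonzero. The first two derivatives of $\psi(\|y\|/N)$ are $O(1/N)$ and $O(1/N^2)$. The chain and product rules now show that $R_j$ is $C$-smooth and
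$$\|\nabla_xR_j\|\le C\sqrt{\log N},\qquad\|\nabla_yR_j\|\le C,\qquad|\partial_\tau R_j|\le C\log N.\tag{2}$$
For small $\alpha_0$, this gives $\|\alpha\nabla R_j\|\le1$.

Write $\mathrm{cl}(w)=w/\max\{1,\|w\|\}$ for the projection onto the unit ball. The gradient of $h(\mathrm{dist}(y,\mathcal C_j))$ is $\mathrm{cl}(y-\Pi_jy)$. This proves part 1. Since $|g''|\le1$ and $|g'(r)|\le r$, it also shows that $M$ is $C$-smooth.

Let $\zeta_t=(\|x_t\|-\lambda_t)_+$. Then
$$\nabla_{x_t}h(\delta)=\mathrm{cl}(\zeta)_t\,\mathrm{cl}(x_t),\qquad\partial_\tau h(\delta)=-\langle\mathrm{cl}(\zeta),\lambda'\rangle .$$
The vector $\zeta$ is $C\sqrt{\log N}$-Lipschitz, while $\|\lambda'\|\le C\sqrt{\log N}$ and $\|\lambda''\|\le C$. Thus $\Omega$, and hence $F$, is $(C\log N)$-smooth.

**The gradient of $\Omega$.** In every block, the $x$-gradients of the first two terms of $\Omega$ are non-negative multiples of $x_t$. Therefore
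$$\begin{aligned}\|\nabla_x\Omega\|^2&\ge\min\{1,\delta\}^2+(\|x\|-2N)_+^2,\\ \mathrm{dist}(\tau,[0,N])&\le|\partial_\tau\Omega|+C\sqrt{\log N}\min\{1,\delta\}.\end{aligned}\tag{3}$$
Since $\delta\le\|x\|$, we also have $h(\delta)\le\min\{1,\delta\}^2\big(2N+(\|x\|-2N)_+\big)$. Together these give
$$\Omega\le CN\|\nabla\Omega\|^2.\tag{4}$$

**The gradient of $M$.** For $y\ne0$, let $r=\|y\|$, $w=y-\Pi y$ and $v=2\,\mathrm{cl}(w)+g'(r)y/r$. If $w\ne0$, then
$$\langle v,w/\|w\|\rangle=2\|\mathrm{cl}(w)\|+g'(r)\|w\|/r\ge\|\mathrm{cl}(w)\|,$$
because $-g'(r)\le\min\{r,1\}$ and $\|w\|\le r$. So in all cases $\|\mathrm{cl}(w)\|\le\|v\|$, and consequently $|g'(r)|\le3\|v\|$.

The inequality $\|\mathrm{cl}(w')-\mathrm{cl}(w)\|\le2\|w'-w\|/\max\{1,\|w\|\}$ and Lemma 1(b) give $\|\nabla M-v\|\le4\eta\|\mathrm{cl}(w)\|$. Hence
$$\|\mathrm{cl}(w)\|+|g'(r)|\le8\|\nabla M(y)\|.\tag{5}$$
For $r\ge1$, we have $g(r)\le Ng'(r)^2$, $r\le N+|g'(r)|$, and $h(\mathrm{dist}(y,\mathcal C_j))\le h(\|w\|)\le r\|\mathrm{cl}(w)\|^2$. Therefore
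$$M(y)\le CN\|\nabla M(y)\|^2\qquad\text{when }\|y\|\ge1.\tag{6}$$

It remains to rule out nearly stationary points along the chain.

**Lemma 2.** *There is a universal $\gamma>0$ such that $\|\nabla F\|>\gamma\alpha/\sqrt{\log N}$ whenever $\|y\|\le N/2$.*

*Proof.* Suppose this fails at some point, with $\gamma\le1/10$.

*Step 1: the truncations are inactive.* By (2), (3) and (5), for small enough $\alpha_0$,
$$\|y\|\le C\alpha\le\eta,\qquad\delta\le C\alpha\sqrt{\log N}<1,\qquad\mathrm{dist}(\tau,[0,N])\le C\alpha_0\le\tfrac12 .$$
It follows that $\|x_t\|<2\lambda_t$ and $\|x\|\le\|\lambda\|+\delta<2N$. Near our point we therefore have $z_t=x_t/\lambda_t$, $z_N=y$, $\|z_t\|\le2$, and
$$F=\alpha H(z,\tau)+M(y)+\tfrac12\delta^2+\tfrac12\mathrm{dist}(\tau,[0,N])^2.\tag{7}$$
With the convention $z_{N+1}=0$,
$$\nabla_{z_t}H=\frac{2000}N\sum_j(z_t-\Pi_jz_t)-\bar{\mathcal A}z_{t-1}-\bar{\mathcal A}^\top z_{t+1}-4\chi(\tau-t)z_t.\tag{8}$$

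*Step 2: blocks near $\tau$ are close to $\mathcal C$.* Call $t\in\{0,\dots,N\}$ *near* if $|t-\tau|\le2$. For near $t$ with $1\le t<N$, we have $\lambda_t\le2$. Differentiating (7) in $x_t$ then gives
$$\|\nabla_{z_t}H+\beta_tz_t\|\le2\gamma,\tag{9}$$
where $\beta_t\ge0$, and $\beta_t=0$ if $\|z_t\|\le1$.

Let $w_t=z_t-\Pi z_t$. If $w_t\ne0$, take the inner product of the vector in (9) with $w_t/\|w_t\|$. By (8) and Lemma 1(b),
$$2000(1-\eta)\|w_t\|\le2\gamma+2+2+8 .$$
Thus $\|w_t\|\le\eta$. This also holds for $t=0$ and $t=N$, since $z_0\in\mathcal C$ and $\|y\|\le\eta$.

*Step 3: the partial derivative of $H$ in $\tau$ is bounded away from zero.* Suppose $\tau\in[t,t+1]\subset[0,N]$, and let $\{s,s'\}=\{t,t+1\}$. We claim that $\|z_s\|\ge1/2$ implies $\|z_{s'}\|\ge1$.

Assume instead that $\|z_{s'}\|<1$, so that $s'\ne0$. Let $e=\Pi z_s/\|\Pi z_s\|\in\mathcal C$. Then:

- $\langle e,z_s\rangle\ge1/2-\eta$;
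- $\langle e,z_i\rangle\ge-\eta$ for every near $i$, because positive semidefinite matrices have non-negative inner products;
- $\langle e,z_{s'}-\Pi_jz_{s'}\rangle\le0$ for every $j$, because $e\in\mathcal C_j$.

Replacing $\bar{\mathcal A}$ and $\bar{\mathcal A}^\top$ by the identity in (8) costs at most $4\eta$. Hence
$$\langle e,\nabla_{z_{s'}}H\rangle\le-(\tfrac12-\eta)+\eta+4\eta+4\eta=-\tfrac25 .$$
If $s'<N$, this contradicts (9), since $\beta_{s'}=0$. If $s'=N$, then $\nabla M(y)=\frac1N\sum_j[(y-\Pi_jy)-\Pi_jy]$ has non-positive inner product with $e$. So $\langle e,\nabla_yF\rangle\le-2\alpha/5$, again a contradiction. This proves the claim.

The norms $\|z_t\|$ and $\|z_{t+1}\|$ are therefore both at least $1$ or both below $1/2$. At fixed $z$, the derivative $\partial_\tau H$ is a convex combination of $1-2\|z_t\|^2$ and $1-2\|z_{t+1}\|^2$. Thus $|\partial_\tau H|\ge1/2$.

If $\tau\in[-1/2,0)$, then $\partial_\tau H\le-1/2$ because $\|z_0\|=1$. If $\tau\in(N,N+1/2]$, then $\partial_\tau H\ge1/4$ because $\|z_N\|\le\eta$.

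*Step 4: conclusion.* Vary $\tau$ while keeping $z$ fixed, so that $x_t=\lambda_t(\tau)z_t$. This curve has speed at most $C\sqrt{\log N}$. Along it, the derivative of $\delta^2/2$ has absolute value at most $\delta^2\le C\alpha_0\alpha\le\alpha/8$. The last term of (7) has derivative zero or of the same sign as $\partial_\tau H$.

The derivative of $F$ along the curve thus has absolute value at least $\alpha/8$. This gives $\|\nabla F\|\ge c\alpha/\sqrt{\log N}$, a contradiction for small $\gamma$. ∎

**Part 2.** If $\|y\|\ge N/2$, then $R$ and $\nabla R$ vanish, and (4) and (6) give $F\le CN\|\nabla F\|^2$.

If $\|y\|\le N/2$, then $\alpha R+M\le CN$ and $\|\nabla\Omega\|\le1+\|\nabla F\|$. By (4), $F\le CN(1+\|\nabla F\|^2)$. Lemma 2 gives $\|\nabla F\|^2\ge c/\log^3N$, which completes part 2.

**Part 3.** Enlarge $S$ to size $m$. With the isometries of Lemma 1(c), set
$$U_S(x,y,\tau)=(U_1x_1,\dots,U_{N-1}x_{N-1},U_Ny,\tau).$$
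This map preserves all block norms, and $\rho$ commutes with isometries. By Lemma 1(c), it preserves $f_0$ and every $f_j$ with $j\in S$.

If $\|y\|\le N/2$, then $M(y)\ge g(N/2)\ge N/4$. Otherwise, $U_N\mathcal C\perp\mathcal C$ implies $\|\Pi y\|^2+\|\Pi U_Ny\|^2\le\|y\|^2$. One of $y$ and $U_Ny$ is then at distance at least $N/\sqrt8$ from $\mathcal C$. At that point, Lemma 1(b) and $2h(r)\ge2r-1$ give $M\ge N/4$. Since $F\ge M\ge0$, part 3 follows. ∎

### A.3 Proof of Proposition 2

**The rule.** Let $J=\lceil\log_2N\rceil$, and let $X^{-1},X^0,\dots,X^J\in\mathbb N^N$ be the count vectors of the batches. The initial request discloses $X^{-1}$ and $X^0$. Put
$$q_i=1+X_i^{-1},\qquad\theta_i=\frac{\nu p_i}{\sqrt{q_i}},\qquad\hat\theta_i^j=\frac{X_i^j}{\sqrt{q_i}},\qquad Z^j=\hat\theta^j-\theta .$$
Let $\Sigma$ be the covariance of $\theta$ given the current transcript.

The rule maintains an orthogonal decomposition $\mathbb R^N=W_0\oplus\dots\oplus W_J$, with projections $P_j$, starting from $W_0=\mathbb R^N$. A request is pending if there are $j<J$ and a unit vector $v\in W_j$ with $v^\top\Sigma v>\Lambda$. The threshold $\Lambda$ is fixed below.

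To serve the request, choose such a pair deterministically and transfer the line $\mathbb Rv$ from $W_j$ to $W_{j+1}$. Then disclose the integer $s_v\in[-N^2,N^2]$ nearest to $\langle v,\hat\theta^{j+1}-\hat\theta^0\rangle$. Each transfer increases $\sum_jj\dim W_j$ by one, so there are at most $NJ$ transfers.

For $j\ge1$, the vectors that have entered $W_j$ span $V_j=W_j\oplus\dots\oplus W_J$, and each new one is orthogonal to that span. They are therefore orthonormal. Let $M_j\le N$ be their final number, and set $M_{J+1}=0$. Define
$$e_v=\langle v,\hat\theta^0\rangle+s_v-\langle v,\theta\rangle,\qquad a_j=\mathbb E\sum_{v\text{ entering }W_j}e_v^2,\qquad a_0=\mathbb E\|Z^0\|^2 .$$

**A potential inequality.** Given the past, a step can only decrease $\Sigma$ in expectation, in the semidefinite order. A transfer out of $W_j$ thus lowers $\mathrm{tr}(P_j\Sigma)$ by at least $\Lambda$ in conditional expectation. A transfer of $v$ into $W_j$ raises it by at most the conditional expectation of $e_v^2$, since the posterior mean minimizes squared error. Initially $\mathbb E\,\mathrm{tr}\,\Sigma\le a_0$. Summing over the steps, we get at the final time
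$$\mathbb E\,\mathrm{tr}(P_j\Sigma)+\Lambda\,\mathbb EM_{j+1}\le a_j\qquad(0\le j\le J).\tag{10}$$

**The measurement errors.** We show that, for a universal constant $C_1$,
$$a_0\le C_1N\log^2N,\qquad a_j\le C_1\log^2N\,(1+\mathbb EM_j)\quad(j\ge1).\tag{11}$$
Rounding and clipping give $|e_v|\le|\langle v,Z^j\rangle|+\frac12+N^{-2}\langle v,Z^j-Z^0\rangle^2$. By orthonormality,
$$a_j\le3\,\mathbb E\|P_{V_j}Z^j\|^2+\mathbb EM_j+3N^{-4}\,\mathbb E\|Z^j-Z^0\|^4.\tag{12}$$

Draw a ghost batch with counts $X'$, independent of everything else given $\omega$, and put $\tilde Z_i=(X^j_i-X'_i)/\sqrt{q_i}$. By Jensen's inequality, replacing $Z^j$ by $\tilde Z$ can only increase $\mathbb E\|P_{V_j}Z^j\|^2$ and $\mathbb E\|Z^j\|^4$.

Pair each label of batch $j$ with the corresponding ghost label. Let $\mathcal H$ record $\omega$, the side information, all other batches, and these unordered pairs. Given $\mathcal H$, we have $\tilde Z=\sum_{i\le\nu}\epsilon_iu_i$ with independent uniform signs $\epsilon_i$ and fixed vectors $u_i$ satisfying
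$$\sum_iu_iu_i^\top\preceq\sigma^2I,\qquad\sigma^2=2\max_i\frac{X_i^j+X_i'}{q_i}.$$
Hence $\mathbb E[e^{\langle w,\tilde Z\rangle}\mid\mathcal H]\le e^{\sigma^2\|w\|^2/2}$. Let $V$ be a fixed subspace of dimension $M$. Integrating over a Gaussian $w\in V$ with covariance $I/(2\sigma^2)$ gives
$$\mathbb E\big[e^{\|P_V\tilde Z\|^2/(4\sigma^2)}\mid\mathcal H\big]\le2^{M/2}.$$

Given $\mathcal H$, the entire run is determined by the word of $M_j$ integers disclosed from batch $j$. In particular, so is $V_j$. With $A=2N^2+1$, there are at most $A^M$ words of length $M$. Summing over words,
$$\mathbb E\big[(4A)^{-M_j}e^{\|P_{V_j}\tilde Z\|^2/(4\sigma^2)}\mid\mathcal H\big]\le\sum_{M\ge0}(\sqrt2/4)^M\le2 .$$
Jensen's inequality now yields
$$\mathbb E\|P_{V_j}\tilde Z\|^2\le4\log(4A)\,\mathbb E[\sigma^2M_j]+4\,\mathbb E\sigma^2.\tag{13}$$

To bound $\sigma$, condition on $\omega$ and let $\lambda=\nu p_i$. The binomial moment generating function and Chernoff's bound give
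$$\mathbb E\big[e^{(X_i^j+X_i')/(32q_i)}\mid q_i\big]\le e^{\lambda/(8q_i)},\qquad\mathbb P(q_i\le\lambda/2)\le e^{-\lambda/8}.$$
Since $q_i\ge1$, the unconditional exponential moment is at most $e^{1/4}+1\le3$. Hence $\mathbb Ee^{\sigma^2/64}\le3N$.

This gives $\mathbb E\sigma^4\le C\log^2N$. Splitting at $\sigma^2=128\log N$ and using $M_j\le N$, it also gives $\mathbb E[\sigma^2M_j]\le C\log N\,(1+\mathbb EM_j)$. Finally, $\mathbb E\|\tilde Z\|^4\le3N^2\,\mathbb E\sigma^4$, and this bound holds for $j=0$ too. Together with (12) and (13), these estimates prove (11).

**Conclusion.** Take $\Lambda=2C_1\log^2N$. By (10) and (11), $a_{j+1}\le(\Lambda+a_j)/2$. Thus $a_J\le\Lambda+2^{-J}a_0\le2\Lambda$. When no request is pending,
$$\|\Sigma\|_{\rm op}=\Big\|\sum_j\Sigma^{1/2}P_j\Sigma^{1/2}\Big\|_{\rm op}\le\sum_j\|P_j\Sigma P_j\|_{\rm op}\le J\Lambda+\mathrm{tr}(P_J\Sigma).$$
By (10), $\mathbb E\|\Sigma\|_{\rm op}\le(J+2)\Lambda\le C\log^3N$.

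Let $G$ be the $\mathcal T$-measurable matrix with columns $\sqrt{q_i}\,\Delta_i/\nu$. Then $G\theta=\sum_ip_i\Delta_i$ and $\|G\|^2\le r^2(\nu+N)/\nu^2$. The quantity to be bounded is $\mathbb E\,\mathrm{tr}(G\Sigma G^\top)\le\mathbb E[\|G\|^2\|\Sigma\|_{\rm op}]$, and the result follows. ∎

## B Proofs of Section 4

### B.1 Lower bounds

**Chosen data.** We place independent copies of Proposition 1 on disjoint bumps. This combines the bump argument of Bakhvalov (1959) with the direct sums used for finite-sum problems (Zhou and Gu, 2019).

Let $N$ be the largest multiple of $K$ with $C_2N\log^4N\le\bar\kappa$, where $C_2$ is a large universal constant. Then $N\le n$ and $N\ge c\bar\kappa/\log^4\bar\kappa$. Let $q=\lceil(4Kn)^{1/k}\rceil$ and $b=\lfloor q^k/N\rfloor$, so that $bN\ge q^k/2\ge2Kn$.

Divide $[0,1]^k$ into $q^k$ equal cubes, and label $bN$ of their interiors by pairs $(i,j)\in[b]\times[N]$. Let $\phi_{ij}(\xi)$ be the distance from $\xi$ to the complement of cube $(i,j)$. Each $\phi_{ij}$ has integral $\bar\phi=q^{-k-1}/(2k+2)$.

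Draw independent Haar orthogonal matrices $Q_1,\dots,Q_b$ on $\mathbb R^{d_0}$. For $\mathbf x\in(\mathbb R^{d_0})^b$, define
$$\ell(\mathbf x,\xi)=\sum_{i=1}^b\Big[N\bar\phi\,f_0(Q_i\mathbf x_i)+\sum_{j=1}^N\phi_{ij}(\xi)f_j(Q_i\mathbf x_i)\Big].$$
Its gradient is $3$-Lipschitz in $\xi$. Within a cube, this follows from part 1 of Proposition 1. For points in different cubes, it follows because the two bump heights sum to at most $\|\xi-\xi'\|$.

The population risk is $\mathcal L=N\bar\phi\sum_iF(Q_i\mathbf x_i)$. By part 2, it has minimum zero, PL constant $\mu_1=c\bar\phi/\log^3N$, and condition number at most $CN\log^4N\le\kappa$.

Fix the learner's random seed, and let $S_i$ be the set of $j$ such that it selects a point in cube $(i,j)$. Since $\sum_i|S_i|\le n\le bN/(2K)$, at least $b/2$ indices $i$ have $|S_i|\le N/K$.

Fix $i$ and a set $S$ with $|S|\le N/K$. On the event $\{S_i=S\}$, replacing $Q_i$ by $U_S^{\pm1}Q_i$ changes none of the functions the learner receives. By induction on its choices, the run and the output $\hat{\mathbf x}$ are unchanged, and the event is preserved. Haar invariance and part 3 give
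$$\mathbb E\big[F(Q_i\hat{\mathbf x}_i)\,\mathbf 1_{S_i=S}\big]=\tfrac12\,\mathbb E\big[(F+F\circ U_S)(Q_i\hat{\mathbf x}_i)\,\mathbf 1_{S_i=S}\big]\ge\tfrac N8\,\mathbb P(S_i=S).$$
Summing over $i$ and $S$, we get $\mathbb E\mathcal L(\hat{\mathbf x})\ge\bar\phi N^2b/16$. Hence
$$\mu_1\,\mathbb E\mathcal L(\hat{\mathbf x})\ge\frac{c\,\bar\phi^2q^kN}{\log^3N}\ge\frac{c_k\,\bar\kappa}{n^{1+2/k}\log^7\bar\kappa}.$$

Rescale the loss and its argument so that the constants $(3,\mu_1)$ become $(B,\mu)$. This preserves the condition number and multiplies the risk by $B^2\mu_1/(9\mu)$. The dimension is $bd_0\le C_kne^{\bar\kappa}$, and any further coordinates receive the term $\frac\mu2\|\cdot\|^2$. This proves the lower bound of Proposition 4.

**Supervised learning.** Since $\varepsilon_n^{\rm SL}\ge\varepsilon_n^{\rm CD}$, only the term $1/n$ remains. We use Propositions 1 and 2 and Lemma 1 of Scaman et al. (2024). They give, for any $B$-Lipschitz maps $g_\pm$ such that $g_\pm(\xi)$ has law $P_\pm$,
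$$\varepsilon_n^{\rm SL}\ge\frac{1-n\,\mathrm{KL}(P_+\|P_-)}{8\mu}\,\|\mathbb Eg_+(\xi)-\mathbb Eg_-(\xi)\|^2 .$$
Let $a=1/(2\sqrt n)$. The densities $1\pm a(2u-1)$ on $[0,1]$ have $2$-Lipschitz quantile functions. Apply these to the first coordinate of $\xi$ and multiply by $Be_1/2$ to obtain $g_\pm$. The means differ by $Ba/6$, and $\mathrm{KL}\le\chi^2\le8a^2/3=2/(3n)$. Thus $\varepsilon_n^{\rm SL}\ge cB^2/(\mu n)$. ∎

### B.2 Warm start and batch sizes

Rescale so that $B=1$. This subsection follows the warm start and geometric batch sizes of Scaman et al. (2024).

For $x'=x-v/L$, smoothness and the PL inequality give
$$\mathcal L(x')-\mathcal L^*\le(1-1/\kappa)(\mathcal L(x)-\mathcal L^*)+\|v-\nabla\mathcal L(x)\|^2/(2L).\tag{14}$$
The choice $v=\nabla\ell_x(\xi_1)$ has error at most $\sqrt k$ at every $x$. The initial gap is at most the observable quantity $(\|\nabla\ell_0(\xi_1)\|+\sqrt k)^2/(2\mu)$. Finitely many steps with this one data point therefore reach a gap of at most $k/\mu$.

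Translate the resulting point to the origin and discard $\xi_1$. The upper bounds now hold for $n\le C_k$, so we may assume that $n$ is large in terms of $k$. Set
$$\varrho=1-\frac1{2\kappa},\qquad T=\lceil4\kappa\log n\rceil,\qquad n_t=\Big\lfloor\frac{n\,\varrho^{\,T-1-t}}{8\kappa}\Big\rfloor\quad(0\le t<T).$$
Then $\sum_tn_t\le n/4$. Suppose the iterates $x_{t+1}=x_t-v_t/L$, started at $x_0=0$, satisfy
$$\mathbb E\|v_t-\nabla\mathcal L(x_t)\|^2\le a+\frac b{1+n_t}.\tag{15}$$
Iterate (14), using $1-1/\kappa\le\varrho^2$ and $1+n_t\ge\max\{1,n\varrho^{T-1-t}/(8\kappa)\}$. This gives
$$\mathbb E[\mathcal L(x_T)-\mathcal L^*]\le\frac1\mu\Big(\frac k{n^4}+\frac a2+\frac{8b\bar\kappa}n\Big).\tag{16}$$

### B.3 Upper bound with chosen data

Divide the cube into $\lfloor(n/2)^{1/k}\rfloor^k$ equal cells and select their centers. Let $\pi(\xi)$ be the center of the cell containing $\xi$.

At step $t$, average $\nabla\ell_{x_t}$ over the centers. If $n_t>0$, add the mean of $\nabla\ell_{x_t}(\xi)-\nabla\ell_{x_t}(\pi(\xi))$ over $n_t$ fresh uniform points. These differences have norm at most $C_kn^{-1/k}$, so (15) holds with $a=0$ and $b=C_kn^{-2/k}$. By (16), this completes the proof of Proposition 4. ∎

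### B.4 Upper bound in supervised learning

Here the data points are hidden. We must build cells from the gradients alone and estimate their masses.

**Reduction to a finite Bayesian problem.** After the warm start, every instance satisfies $\|\nabla\mathcal L(x)\|\le\sqrt{2\kappa k}+L\|x\|$. Fix a grid that contains $0$ and comes within $1/(Ln)$ of every point of $\mathbb R^d$. Consider $T$ steps of size $1/L$ along vectors obeying this norm bound, each followed by rounding to the grid. All such trajectories stay in one finite set $\mathcal X$ that does not depend on the instance.

Query every point of $\mathcal X$, and round the gradients to a fixed grid with error at most $n^{-2}$. Each sample becomes a *table* $Y=(Y(x))_{x\in\mathcal X}$ taking values in a fixed finite set. Put $|Y|=\max_x\|Y(x)\|$. The tables of $\xi$ and $\xi'$ are at distance at most $\|\xi-\xi'\|+2n^{-2}$, and $\|\mathbb EY(x)-\nabla\mathcal L(x)\|\le n^{-2}$.

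Randomized maps from tuples of tables to $\mathcal X$ form a compact convex set, on which the risk of each instance is linear. It therefore suffices to bound the Bayes risk under every finitely supported prior on instances. Indeed, von Neumann's minimax theorem then gives a good map for each finite set of instances, and compactness gives one map that is good for all of them. Fix such a prior.

**Cells at every scale.** Use $\lceil n/4\rceil$ tables as landmarks, and let $\bar s=\lceil k^{-1}\log_2n\rceil$. For $0\le s\le\bar s$, choose a maximal $2^{-s}$-separated set $\mathcal N_s$ of landmarks. The underlying data points are $2^{-s-1}$-separated. Hence $|\mathcal N_s|\le N_s$ for a deterministic integer $N_s$ with $2\le N_s\le C_k2^{ks}\le C_kn$. Let $\mathcal N_{-1}$ contain only the first landmark $Y_\circ$.

Let $\pi_{\bar s}Y$ be the element of $\mathcal N_{\bar s}$ nearest to $Y$. Recursively, let $\pi_{s-1}Y$ be the element of $\mathcal N_{s-1}$ nearest to $\pi_sY$. Ties are broken by a fixed rule. For $i\in\mathcal N_s$, let $\Delta_i^s$ be the difference between $i$ and its nearest element of $\mathcal N_{s-1}$, so that $|\Delta_i^s|\le C_k2^{-s}$.

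Let $\omega$ consist of the instance and the landmarks. For a fresh table $Y$, let $p_i^s=\mathbb P(\pi_sY=i\mid\omega)$. Telescoping gives
$$\mathbb E[Y\mid\omega]=Y_\circ+\sum_{s=0}^{\bar s}\sum_{i\in\mathcal N_s}p_i^s\Delta_i^s+\mathbb E[Y-\pi_{\bar s}Y\mid\omega].\tag{17}$$
A fresh data point is farther than $r$ from all the landmark data points with probability at most $e^{-c_knr^k}$. Since $2^{-\bar s}\le n^{-1/k}$, it follows that
$$\mathbb E|Y-\pi_{\bar s}Y|^2\le C_kn^{-2/k}.\tag{18}$$

**The learner.** For each scale $s$, reserve $\lceil\log_2N_s\rceil+2$ batches of $\nu_s=\lfloor c_kn2^{-s/4}\rfloor$ tables. For small $c_k$, these use at most $n/4$ samples in total. For large $n$, the floors lose at most a factor two. Apply the rule of Proposition 2 to the labels $\pi_sY$ of these batches, padding the label set to size $N_s$.

Begin a common transcript with all the initial requests and the landmarks. At step $t$:

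1. Append $n_t$ fresh tables to the transcript.
2. Serve requests, in a fixed order of priority, until none is pending at any scale. This terminates because each rule makes boundedly many requests in total. Call the resulting transcript $\mathcal T_t$.
3. Obtain $x_{t+1}$ by rounding $x_t-\mathbb E[\nabla\mathcal L(x_t)\mid\mathcal T_t]/L$ to the grid.

The iterates stay in $\mathcal X$, and at most $n$ samples are used.

**The gradient error.** For a given scale, the fresh tables and the batches of the other scales are side information. The vectors $\Delta_i^s(x_t)$ are $\mathcal T_t$-measurable. Proposition 2 therefore gives
$$\mathbb E\Big\|\sum_i\big(p_i^s-\mathbb E[p_i^s\mid\mathcal T_t]\big)\Delta_i^s(x_t)\Big\|^2\le C_k4^{-s}\,\frac{n}{\nu_s^2}\,(s+1)^3\le C_k\frac{(s+1)^32^{-3s/2}}n .$$
The square roots of these bounds sum over $s$ to at most $C_k/\sqrt n$.

Estimate the last term of (17) at $x_t$ by its empirical mean over the $n_t$ fresh tables, or by zero if $n_t=0$. These tables are independent of $x_t$ given $\omega$. By (18), the mean squared error is at most $C_kn^{-2/k}/(1+n_t)$.

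Combining these estimates through (17) gives a $\mathcal T_t$-measurable estimator of $\nabla\mathcal L(x_t)$. By the triangle inequality in $L^2$, its mean squared error is at most
$$C_k\Big(\frac1n+\frac{n^{-2/k}}{1+n_t}\Big).$$
The posterior mean does at least as well, and rounding the iterate changes the effective gradient by at most $1/n$. Thus (15) holds with $a=C_k/n$ and $b=C_kn^{-2/k}$. By (16), the Bayes risk satisfies the upper bound of Proposition 3 for every finitely supported prior, which completes the proof. ∎
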